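# On the Exact Spectral Condition Number of the Moore–Penrose Inverse, with Schatten Norm Formulas for Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cucker, Diao and Wei evaluated the Frobenius, mixed and componentwise condition numbers of the Moore–Penrose inverse of a real full rank matrix. They determined the spectral one only within a factor √2. We give a closed formula for it, for every nonzero real matrix under rank-preserving perturbations. For full rank matrices we also obtain closed formulas in all Schatten and Ky Fan norms, and a matching Schatten norm bound for rank-preserving perturbations of any size. Finally, for $m\times n$ matrices of full column rank, we show that their Kronecker-free mixed bound overestimates by a factor of at most $1+\sqrt{m-1}$, which is asymptotically sharp. Their componentwise bound can overestimate by an arbitrarily large factor.

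**Outline**

1. Introduction
2. Preliminaries
3. Moore–Penrose inverse of a full rank matrix
4. Rank deficient matrices
5. Mixed and componentwise condition numbers
6. Examples and comparisons with previous work

## 1. Introduction

### General considerations

In Rice's theory [11], the condition number of a smooth map is the norm of its derivative, scaled by the sizes of the data and the result. For the inverse of a nonsingular matrix in the 2-norm this gives $\|A\|_2\|A^{-1}\|_2$.

For the Moore–Penrose inverse, the analogous product $\|A\|_2\|A^\dagger\|_2$ is only an estimate. The main theorem of Cucker, Diao and Wei [3] (Theorem 4.1 in the presentation [15]) treats four condition numbers of $A^\dagger$ for full column rank and makes three of them explicit. The fourth, $\kappa_2^\dagger(A)$, is left as a maximum over matrices, with the bounds

$$\|A\|_2\|A^\dagger\|_2\le\kappa_2^\dagger(A)\le\sqrt2\,\|A\|_2\|A^\dagger\|_2. \tag{1}$$

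We evaluate this maximum and remove the rank hypothesis. The missing factor turns out to be governed by the ratio of the two smallest nonzero singular values.

### Main definitions and results

All matrices are real. We write $\|\cdot\|_{S_p}$ for the Schatten norm (the $\ell_p$ norm of the singular values) and $\|\cdot\|_{(k)}$ for the Ky Fan norm (the sum of the $k$ largest). Thus $S_\infty$ is the spectral norm $\|\cdot\|_2$, $S_2$ is the Frobenius norm $\|\cdot\|_F$, and $S_1$ is the trace norm.

**Definition 1.1.** Let $A\in\mathbb R^{m\times n}$ have rank $r\ge1$, and let $\|\cdot\|_\alpha$ be a unitarily invariant norm, regarded as a function of the singular values. Put

$$\kappa_\alpha^\dagger(A)=\lim_{\varepsilon\to0}\ \sup_{\substack{0<\|\Delta A\|_\alpha\le\varepsilon\\ \operatorname{rank}(A+\Delta A)=r}}\frac{\|(A+\Delta A)^\dagger-A^\dagger\|_\alpha}{\|\Delta A\|_\alpha}\,\frac{\|A\|_\alpha}{\|A^\dagger\|_\alpha},$$

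and define $\omega_\alpha(A)$ by

$$\kappa_\alpha^\dagger(A)=\omega_\alpha(A)\,\frac{\|A^\dagger\|_2^2\,\|A\|_\alpha}{\|A^\dagger\|_\alpha}.$$

For full rank, the rank condition is automatic when $\varepsilon$ is small. Otherwise it is needed for the continuity of $A^\dagger$.

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$. Set $t=t(A)=\sigma_r/\sigma_{r-1}$, with $t=0$ if $r=1$. Define

$$\mu_p(t)=(1+t^q)^{1/q},\qquad \frac1q=\left|\frac12-\frac1p\right|,\qquad \mu_2(t)=1,$$

$$\lambda(t)=\tfrac12\left(\sqrt{1+3t^2+t^4}+\sqrt{1-t^2+t^4}\right).$$

Our main result (Remark 1 and Theorems 3.1 and 4.1) is

$$\kappa_2^\dagger(A)=\|A\|_2\|A^\dagger\|_2\cdot\begin{cases}1,& r=m=n,\\[2pt] \sqrt{1+t^2},& r=\min(m,n),\ m\ne n,\\[2pt] \lambda(t),& r<\min(m,n).\end{cases} \tag{2}$$

In the second case we prove more generally that $\omega_{S_p}(A)=\mu_p(t)$ for all $1\le p\le\infty$. In the third case we also settle the trace norm. We do not determine $\omega_{S_p}$ for general rank deficient matrices when $p\notin\{1,2,\infty\}$.

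Section 5 concerns the mixed and componentwise parts of the theorem of [3]. Earlier results are compared with ours in Section 6.

## 2. Preliminaries

### Norm inequalities

Write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and let $\preceq$ denote the positive semidefinite order. We use the following standard facts; see [2, 8, 12].

**(F1)** $\|XYZ\|_\alpha\le\|X\|_2\|Y\|_\alpha\|Z\|_2$. The norms $S_p$ and $S_{p'}$ are dual when $1/p+1/p'=1$.

**(F2)** If $p\ge2$, and $X^TY=0$ or $XY^T=0$, then $\|X+Y\|_{S_p}^2\le\|X\|_{S_p}^2+\|Y\|_{S_p}^2$. This is the triangle inequality in $S_{p/2}$.

**(F3)** (Löwner–Heinz) If $0\preceq X\preceq Y$ and $0<\theta\le1$, then $X^\theta\preceq Y^\theta$.

**(F4)** (Horn) $\sum_i\sigma_i(XY)^q\le\sum_i\sigma_i(X)^q\sigma_i(Y)^q$ for $q>0$.

**(F5)** $\|X\|_{(k)}=\min_Y\left(\|Y\|_{S_1}+k\|X-Y\|_2\right)$. If $\|X\|_{(k)}\le\|Z\|_{(k)}$ for all $k$, then $\|X\|_\alpha\le\|Z\|_\alpha$ for every unitarily invariant norm.

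**(F6)** If $P,\tilde P$ are orthogonal projections of equal rank, then $\tilde P(I-P)$ and $P(I-\tilde P)$ have the same singular values.

**(F7)** (Parrott [10]) If $[K,\ B]$ and $\begin{bmatrix}K\\C\end{bmatrix}$ have 2-norm at most $\mu$, then so does $\begin{bmatrix}K&B\\C&H\end{bmatrix}$ for some $H$.

### Singular value decomposition and the derivative

By orthogonal invariance, in computing $\omega_\alpha(A)$ we may assume

$$A=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad\Sigma=\operatorname{diag}(\sigma_r,\dots,\sigma_1).$$

Put $S=\sigma_r\Sigma^{-1}$. Its diagonal is nonincreasing, with first entry $1$ and, if $r\ge2$, second entry $t$. Let $\mathcal T$ be the space of $m\times n$ matrices whose $(2,2)$ block vanishes. Define $T:\mathcal T\to\mathcal T$ by

$$E=\begin{bmatrix}K&B\\C&0\end{bmatrix}\ \longmapsto\ TE=\begin{bmatrix}SK^TS&S^2B\\CS^2&0\end{bmatrix}. \tag{3}$$

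Blocks with no rows or no columns are omitted. The map $T$ is self-adjoint for $\langle\cdot,\cdot\rangle$. The next lemma restates the known derivative of $A^\dagger$ [5, 14].

**Lemma 2.1.** $\omega_\alpha(A)=\max\{\|TE\|_\alpha: E\in\mathcal T,\ \|E\|_\alpha=1\}$.

*Proof.* The matrices of rank $r$ near $A$ are exactly

$$A+\Delta A=\begin{bmatrix}I\\L\end{bmatrix}(\Sigma+K)\,[I,\ R],\qquad L=C(\Sigma+K)^{-1},\quad R=(\Sigma+K)^{-1}B,$$

with $E\in\mathcal T$ small. Here $\Delta A=E+O(\|E\|_2^2)$. This full rank factorization gives

$$(A+\Delta A)^\dagger=\begin{bmatrix}I\\R^T\end{bmatrix}(I+RR^T)^{-1}(\Sigma+K)^{-1}(I+L^TL)^{-1}[I,\ L^T].$$

Hence

$$\left((A+\Delta A)^\dagger-A^\dagger\right)^T=\sigma_r^{-2}\begin{bmatrix}-SK^TS&S^2B\\CS^2&0\end{bmatrix}+O(\|E\|_2^2).$$

Changing the signs of the first block row and the second block column turns the last matrix into $TE$. ∎

**Remark 1.** Since $T(e_1e_1^T)=e_1e_1^T$, we always have $\omega_\alpha\ge1$. Equality holds in three simple cases:

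- if $r=1$, because $T$ is the identity;
- if $r=m=n$, by (F1);
- for the Frobenius norm, because $T$ permutes the entries and multiplies them by numbers in $(0,1]$.

## 3. Moore–Penrose inverse of a full rank matrix

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times n}$ have full rank, with $m\ne n$, and let $t=t(A)$.*

*(a) For $1\le p\le\infty$,*

$$\kappa_{S_p}^\dagger(A)=\mu_p(t)\,\frac{\|A^\dagger\|_2^2\,\|A\|_{S_p}}{\|A^\dagger\|_{S_p}}.$$

*In particular, if $m>n\ge2$, then $\kappa_2^\dagger(A)=\sigma_1\sqrt{\sigma_n^{-2}+\sigma_{n-1}^{-2}}$.*

*(b) Every unitarily invariant norm satisfies $1\le\omega_\alpha(A)\le\sqrt{1+t^2}$. The upper bound is an equality for every Ky Fan norm.*

The proof rests on the following inequality. Estimating its two terms separately would give the constant $2$ in place of $\mu_p(\tau)^2$.

**Lemma 3.2.** *Let $2\le p\le\infty$, let $P$ be an orthogonal projection, and let $M\ne0$. Put $\tau=\sigma_2(M)/\sigma_1(M)$, with $\tau=0$ if $M$ has rank one. For every $Z$ of compatible size,*

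$$\|PZM\|_{S_p}^2+\|(I-P)ZM\|_{S_p}^2\le\mu_p(\tau)^2\,\|M\|_2^2\,\|Z\|_{S_p}^2.$$

*Proof.* For $p=2$ the left side is $\|ZM\|_F^2$ and the claim is clear. Let $p>2$. Replacing $M$ by $(MM^T)^{1/2}$ and scaling, assume $M\succeq0$ and $\|M\|_2=1$.

The exponents $p/2$ and $q/2$ are conjugate. By the equality case of Hölder's inequality there are $X,Y\succeq0$ of trace one such that

$$\|PZM\|_{S_p}^2=\operatorname{tr}\left(X^{2/q}MZ^TPZM\right),$$
$$\|(I-P)ZM\|_{S_p}^2=\operatorname{tr}\left(Y^{2/q}MZ^T(I-P)ZM\right).$$

Take spectral decompositions $X=\sum\xi_ix_ix_i^T$ and $Y=\sum\eta_jy_jy_j^T$. Let $P_{ij}$ be the orthogonal projection onto $\operatorname{span}\{x_i,y_j\}$, and put $W=\sum_{i,j}\xi_i\eta_jP_{ij}$. Then

$$X\preceq W,\qquad Y\preceq W,\qquad W\preceq I,\qquad\operatorname{tr}W\le2.$$

Since $q\ge2$, (F3) shows that the sum of the two traces is at most

$$\operatorname{tr}\left(MW^{2/q}M\,Z^TZ\right)\le\|MW^{1/q}\|_{S_q}^2\,\|Z\|_{S_p}^2.$$

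The eigenvalues $w_1\ge w_2\ge\cdots$ of $W$ lie in $[0,1]$ and sum to at most $2$. By (F4),

$$\|MW^{1/q}\|_{S_q}^q\le\sum_i\sigma_i(M)^qw_i\le1+\tau^q.\qquad∎$$

*Proof of Theorem 3.1.* By transposition and Remark 1, assume $m>n\ge2$. Then $\mathcal T=\mathbb R^{m\times n}$ and the block $B$ is absent.

(a) Let $p>2$. By (F2), (F1) and Lemma 3.2,

$$\|TE\|_{S_p}^2\le\|SK^TS\|_{S_p}^2+\|CS^2\|_{S_p}^2\le\|KS\|_{S_p}^2+\|CS\|_{S_p}^2\le\mu_p(t)^2\|E\|_{S_p}^2.$$

For the reverse inequality take

$$E=t^{q/p}e_1e_2^T+e_{n+1}e_1^T,\qquad TE=\left(t^{1+q/p}e_2+e_{n+1}\right)e_1^T.$$

Since $2+2q/p=q$, we have $\|E\|_{S_p}=(1+t^q)^{1/p}$ and $\|TE\|_{S_p}=(1+t^q)^{1/2}$. Their ratio is $\mu_p(t)$.

The case $p=2$ is in Remark 1. The case $p<2$ follows by duality, because $T$ is self-adjoint on $\mathbb R^{m\times n}$ and $\mu_p=\mu_{p'}$.

(b) By (a), $T$ has norm $\sqrt{1+t^2}$ on both $S_1$ and $S_\infty$. So (F5) gives the upper bound. The Ky Fan norm with $k=1$ is $S_\infty$. For $k\ge2$ take

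$$E=(te_2+e_{n+1})e_1^T,\qquad TE=t^2e_1e_2^T+e_{n+1}e_1^T.$$

Then $\|E\|_{(k)}=\sqrt{1+t^2}$ and $\|TE\|_{(k)}=1+t^2$. ∎

The constant $\mu_p$ remains valid when the perturbation is not small.

**Theorem 3.3.** *Let $A$ and $\tilde A=A+E$ in $\mathbb R^{m\times n}$ both have full rank, and put $t_*=\min\{t(A),t(\tilde A)\}$. For $1\le p\le\infty$,*

$$\|\tilde A^\dagger-A^\dagger\|_{S_p}\le\mu_p(t_*)\,\|A^\dagger\|_2\,\|\tilde A^\dagger\|_2\,\|E\|_{S_p}.$$

*If $m\neq n$, then for each fixed $A$ no constant smaller than $\mu_p(t(A))$ is valid for all such $\tilde A$.*

*Proof.* The last assertion follows from Theorem 3.1 on letting $E\to0$.

For the inequality, assume the rank is $n$. Since $A$ and $\tilde A$ can be interchanged, it suffices to prove it with either $t(A)$ or $t(\tilde A)$ in place of $t_*$. Put $P=AA^\dagger$ and $Q=I-P$, and define $\tilde P,\tilde Q$ likewise. As in Wedin [14],

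$$\tilde A^\dagger-A^\dagger=-\tilde A^\dagger\tilde PEA^\dagger+\tilde A^\dagger\tilde PQ,\qquad \tilde QP=-\tilde QEA^\dagger. \tag{4}$$

Let $p\ge2$. Since $A^\dagger Q=0$, (F2) and (F6) give

$$\|\tilde A^\dagger-A^\dagger\|_{S_p}^2\le\|\tilde A^\dagger\|_2^2\left(\|\tilde PEA^\dagger\|_{S_p}^2+\|\tilde QEA^\dagger\|_{S_p}^2\right).$$

Lemma 3.2 with $M=A^\dagger$ yields the bound with $t(A)$.

Let $p<2$. By (F6), $\tilde PQ=UP\tilde QV$ for some orthogonal $U,V$. Multiplying on the right by $Q$ and using (4), we get $\tilde PQ=-U(A^\dagger)^TE^T\tilde QVQ$. Hence, for every $Z\in\mathbb R^{m\times n}$,

$$\operatorname{tr}\left(Z(\tilde A^\dagger-A^\dagger)\right)=-\langle Z_1+Z_2,E\rangle,$$

where

$$Z_1=(A^\dagger PZ\tilde A^\dagger)^T,\qquad Z_2=\tilde QV\,QZ\tilde A^\dagger\,U(A^\dagger)^T.$$

Since $\tilde A^\dagger\tilde Q=0$, we have $Z_1^TZ_2=0$. By (F2),

$$\|Z_1+Z_2\|_{S_{p'}}^2\le\|A^\dagger\|_2^2\left(\|PZ\tilde A^\dagger\|_{S_{p'}}^2+\|QZ\tilde A^\dagger\|_{S_{p'}}^2\right).$$

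Apply Lemma 3.2 with $M=\tilde A^\dagger$ and maximize over $\|Z\|_{S_{p'}}=1$. This yields the bound with $t(\tilde A)$. ∎

## 4. Rank deficient matrices

**Theorem 4.1.** *Let $A\in\mathbb R^{m\times n}$ have rank $r$ with $1\le r<\min(m,n)$, and let $t=t(A)$. Under rank-preserving perturbations,*

*(a)* $\ \kappa_2^\dagger(A)=\lambda(t)\,\|A\|_2\|A^\dagger\|_2$;

*(b)* $\ \kappa_{S_1}^\dagger(A)=\sqrt{1+t^2}\ \|A^\dagger\|_2^2\,\|A\|_{S_1}/\|A^\dagger\|_{S_1}$.

By Remark 1 we may assume $r\ge2$, so that $0<t\le1$. Consider

$$M_t=\begin{bmatrix}t&t^2\\1&0\end{bmatrix}.$$

Its singular values have product $t^2$ and sum of squares $1+t^2+t^4$. Therefore $\lambda:=\lambda(t)=\|M_t\|_2$, and

$$(\lambda^2-1)(\lambda^2-t^4)=t^2\lambda^2,\qquad 1<\lambda^2\le1+t^2+t^4. \tag{5}$$

We need two lemmas. The first is a form of the classical description of triangular contractions [13].

**Lemma 4.2.** *Let $\ell>0$. Then $\left\|\begin{bmatrix}K&B\\C&0\end{bmatrix}\right\|_2\le\ell$ if and only if $\|B\|_2,\|C\|_2\le\ell$ and, for all $u,v$,*

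$$\ell^2(u^TKv)^2\le\left(\ell^2\|u\|_2^2-\|B^Tu\|_2^2\right)\left(\ell^2\|v\|_2^2-\|Cv\|_2^2\right).$$

*Proof.* The norm bound says that, for all $u,u',v,v'$,

$$2(u^TKv+u^TBv'+u'^TCv)\le\ell\left(\|u\|_2^2+\|u'\|_2^2+\|v\|_2^2+\|v'\|_2^2\right).$$

The worst choices are $v'=B^Tu/\ell$ and $u'=Cv/\ell$. So the bound holds exactly when $2\ell\,u^TKv$ never exceeds the sum of the two brackets in the statement. Replace $u$ by $su$, $s\in\mathbb R$. The resulting quadratic in $s$ is nonnegative exactly when both brackets are nonnegative and the stated inequality holds. ∎

For $c^2\le N\le1<D$ define

$$F(D,N,c)=\frac{D(D-N)}{D-c^2}=D\left(1-\frac{N-c^2}{D-c^2}\right).$$

On this region $F$ is positive, nondecreasing in $D$ and in $c^2$, and nonincreasing in $N$.

**Lemma 4.3.** *For unit vectors $x,y\in\mathbb R^r$ put $c=x^TSy$ and*

$$F_x=F\left(\lambda^2\|S^{-1}x\|_2^2,\ \|Sx\|_2^2,\ c\right),\qquad F_y=F\left(\lambda^2\|S^{-1}y\|_2^2,\ \|Sy\|_2^2,\ c\right).$$

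*Then $F_xF_y\ge\lambda^2$.*

*Proof.* **Step 1: reduction to two variables.** Put

$$\xi=x_1^2,\quad\eta=y_1^2,\quad g=\sqrt{\xi\eta},\quad z=\sqrt{(1-\xi)(1-\eta)},\quad\gamma=g-tz.$$

By Cauchy–Schwarz, $g+z\le1$ and $|c|\ge\gamma_+:=\max(\gamma,0)$. Moreover,

$$\|Sx\|_2^2\le N(\xi):=\xi+t^2(1-\xi),\qquad \lambda^2\|S^{-1}x\|_2^2\ge D(\xi):=\lambda^2\left(\xi+\frac{1-\xi}{t^2}\right),$$

and similarly for $y$. Put $d(\xi)=D(\xi)-N(\xi)$. By the monotonicity of $F$, it suffices to prove

$$d(\xi)d(\eta)D(\xi)D(\eta)\ge\lambda^2\left(D(\xi)-\gamma_+^2\right)\left(D(\eta)-\gamma_+^2\right). \tag{6}$$

We have $d(\xi)=a\xi+b(1-\xi)$, where

$$a=\lambda^2-1,\qquad b=(\lambda^2-t^4)/t^2.$$

Here $0<a\le b$, and $ab=\lambda^2$ by (5). Expanding the product gives

$$d(\xi)d(\eta)=\lambda^2-J,\qquad J=(b-a)(ag^2-bz^2).$$

If $\gamma\le0$, then $g\le z$, so $J\le0$ and (6) holds.

Assume from now on that $\gamma>0$. Then (6) reads $\Psi(\xi,\eta)\ge0$, where

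$$\begin{aligned}\Psi(\xi,\eta)&=d(\xi)d(\eta)D(\xi)D(\eta)-\lambda^2\left(D(\xi)-\gamma^2\right)\left(D(\eta)-\gamma^2\right)\\&=\lambda^2\gamma^2\left(D(\xi)+D(\eta)-\gamma^2\right)-J\,D(\xi)D(\eta).\end{aligned}$$

**Step 2: reduction to $\xi=\eta$.** From $\xi\eta=g^2$ and $\xi+\eta=1+g^2-z^2$ we obtain

$$D(\xi)+D(\eta)=\frac{\lambda^2}{t^2}\left(1+t^2-(1-t^2)(g^2-z^2)\right),$$
$$D(\xi)D(\eta)=\frac{\lambda^4}{t^2}\left(1-(1-t^2)(g^2-z^2/t^2)\right).$$

Thus $\Psi(\xi,\eta)=\Psi_2(g,z)+\Psi_4(g,z)$, where $\Psi_j$ is a homogeneous polynomial of degree $j$ and

$$\Psi_2=\frac{\lambda^4}{t^2}\left((1+t^2)\gamma^2-J\right).$$

We claim that $\Psi_2\ge0$. If $t=1$, then $a=b$ and $J=0$. If $t<1$, use the identities

$$ab\,(g-tz)^2-(b-t^2a)(ag^2-bz^2)=(t\,a\,g-bz)^2,$$
$$b-a=\frac{(1-t^2)(\lambda^2+t^2)}{t^2},\qquad b-t^2a=\frac{\lambda^2(1-t^4)}{t^2}.$$

Together with (5), they give

$$J\le\frac{\lambda^2(b-a)}{b-t^2a}\,\gamma^2=\frac{\lambda^2+t^2}{1+t^2}\,\gamma^2\le(1+t^2)\gamma^2,$$

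which proves the claim.

Now put $\rho=g+z\in(0,1]$ and $\zeta=g/\rho$. The pair $(g,z)$ associated with the point $(\zeta,\zeta)$ is $(\zeta,1-\zeta)$. Hence

$$\Psi(\xi,\eta)=\rho^2\Psi_2(\zeta,1-\zeta)+\rho^4\Psi_4(\zeta,1-\zeta)\ge\rho^4\,\Psi(\zeta,\zeta).$$

**Step 3: the case $\xi=\eta=\zeta$.** Write $d,D,N$ for the values at $\zeta$. Now $\gamma=\zeta-t(1-\zeta)$, and we must show $dD\ge\lambda(D-\gamma^2)$. Since

$$D-\gamma^2=d+N-\gamma^2=d+\zeta(1-\zeta)(1+t)^2,$$

this is equivalent to

$$d\,(D/\lambda-1)\ge\zeta(1-\zeta)(1+t)^2. \tag{7}$$

The two factors on the left are

$$d=(1-\zeta)b+\zeta a,\qquad \frac D\lambda-1=\frac{\zeta a}{\lambda+1}+\frac{(1-\zeta)b}{\lambda+t^2}.$$

Put $h=(1+t^2)/2$. Cauchy–Schwarz, $ab=\lambda^2$ and the convexity of $s\mapsto s^{-1/2}$ give

$$d\,(D/\lambda-1)\ge\zeta(1-\zeta)\lambda^2\left(\frac1{\sqrt{\lambda+1}}+\frac1{\sqrt{\lambda+t^2}}\right)^2\ge\zeta(1-\zeta)\frac{4\lambda^2}{\lambda+h}.$$

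With $\delta=(1-t^2)^2/(1+t^2)^2\in[0,1]$, the definition of $\lambda$ becomes

$$2\lambda/h=\sqrt{5-\delta}+\sqrt{1+3\delta}.$$

The right side is increasing on $[0,1]$. So $\lambda/h\ge(1+\sqrt5)/2$, and therefore $\lambda^2\ge h(\lambda+h)$. It follows that $4\lambda^2/(\lambda+h)\ge4h\ge(1+t)^2$, which proves (7). ∎

*Proof of Theorem 4.1.* (a) For the lower bound take

$$E=e_1e_2^T+e_2e_{r+1}^T+e_{r+1}e_1^T,\qquad TE=te_2e_1^T+t^2e_2e_{r+1}^T+e_{r+1}e_1^T.$$

Then $\|E\|_2=1$ and $\|TE\|_2=\|M_t\|_2=\lambda$.

For the upper bound, let $E$ be as in (3) with $\|E\|_2\le1$, and let $x,y\in\mathbb R^r$ be unit vectors. Put

$$w=Sx,\qquad c=y^Tw,\qquad D=\lambda^2\|S^{-1}x\|_2^2,\qquad d=D-\|w\|_2^2>0.$$

The Sherman–Morrison formula gives

$$y^T(dI+ww^T)^{-1}y=\frac{1-c^2/D}{d}=\frac1{F_x}.$$

Hence $F_x\,yy^T-ww^T\preceq dI$. The matrix on the left has at most one positive eigenvalue. So its inner product with any $R$ satisfying $0\preceq R\preceq I$ is at most $d$. Taking $R=I-BB^T$, we get

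$$F_x\left(1-\|B^Ty\|_2^2\right)\le\lambda^2\|S^{-1}x\|_2^2-\|B^TSx\|_2^2.$$

Interchanging $x$ and $y$ and taking $R=I-C^TC$, we get

$$F_y\left(1-\|Cx\|_2^2\right)\le\lambda^2\|S^{-1}y\|_2^2-\|CSy\|_2^2.$$

Lemma 4.2 applied to $E$ gives $(y^TKx)^2\le(1-\|B^Ty\|_2^2)(1-\|Cx\|_2^2)$. Multiply the two preceding displays and use Lemma 4.3. With $u=S^{-1}x$ and $v=S^{-1}y$, the result is

$$\lambda^2\left(u^TSK^TSv\right)^2\le\left(\lambda^2\|u\|_2^2-\|(S^2B)^Tu\|_2^2\right)\left(\lambda^2\|v\|_2^2-\|CS^2v\|_2^2\right).$$

By homogeneity this holds for all $u,v$. Also $\|S^2B\|_2,\|CS^2\|_2\le1<\lambda$. Lemma 4.2 applied to $TE$ now gives $\|TE\|_2\le\lambda$.

(b) Restricting to $B=0$ and using Theorem 3.1 gives $\omega_{S_1}\ge\sqrt{1+t^2}$.

Conversely, let $E\in\mathcal T$, and choose $Z$ with $\|Z\|_2=1$ and $\langle Z,TE\rangle=\|TE\|_{S_1}$. Let $Z_0$ be $Z$ with its $(2,2)$ block set to zero. Apply the spectral bound on $T$ from Theorem 3.1 to the first block columns of $Z$ and of $Z^T$. It shows that the first block column and the first block row of $TZ_0$ have 2-norm at most $\sqrt{1+t^2}$.

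By (F7), changing only the $(2,2)$ block of $TZ_0$ produces a matrix $Z'$ with $\|Z'\|_2\le\sqrt{1+t^2}$. Therefore

$$\|TE\|_{S_1}=\langle TZ_0,E\rangle=\langle Z',E\rangle\le\sqrt{1+t^2}\,\|E\|_{S_1}.\qquad∎$$

## 5. Mixed and componentwise condition numbers

In this section $A\in\mathbb R^{m\times n}$ has rank $n$ and is no longer assumed diagonal. Put $X=A^\dagger$, $G=(A^TA)^{-1}=XX^T$, $P=AX$ and $Q=I-P$. The derivative of $X$ with respect to $A_{kl}$ is

$$D^{kl}=-Xe_ke_l^TX+Ge_le_k^TQ.$$

With absolute values and quotients taken entrywise, define

$$\Gamma=\sum_{k,l}|A_{kl}|\,|D^{kl}|,\qquad \Gamma^{\rm up}=|X||A||X|+|G||A^T||Q|.$$

The Kronecker product expressions of [3] for the mixed and componentwise condition numbers [15, Theorem 4.1(c),(d)] say that

$$m_\dagger(A)=\frac{\|\Gamma\|_{\max}}{\|X\|_{\max}},\qquad c_\dagger(A)=\left\|\frac{\Gamma}{X}\right\|_{\max}.$$

Here $\|\cdot\|_{\max}$ is the largest modulus of an entry, and $c_\dagger$ is considered only when $X$ has no zero entry. Replacing $\Gamma$ by $\Gamma^{\rm up}$ gives their cheaper upper bounds [15, Corollary 4.3], which we denote by $m_\dagger^{\rm up}$ and $c_\dagger^{\rm up}$. We now determine how much this replacement can lose.

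**Theorem 5.1.** *(a) Every $A\in\mathbb R^{m\times n}$ of rank $n$ satisfies*

$$m_\dagger(A)\le m_\dagger^{\rm up}(A)\le\left(1+\sqrt{m-1}\right)m_\dagger(A).$$

*(b) For each $m\ge3$, the supremum of $m_\dagger^{\rm up}/m_\dagger$ over $m\times2$ matrices of rank two is at least $\sqrt{m-1}$.*

*(c) The ratio $c_\dagger^{\rm up}/c_\dagger$ is unbounded on $4\times3$ matrices of rank three.*

*Proof.* (a) The two terms of $D^{kl}$ are $D^{kl}P$ and $D^{kl}Q$. Hence, entrywise,

$$\Gamma\le\Gamma^{\rm up}=\sum_{k,l}|A_{kl}|\left(|D^{kl}P|+|D^{kl}Q|\right)\le\Gamma\,(|P|+|Q|).$$

The $j$th column sum of $|P|+|Q|$ is $1+2\sum_{k\ne j}|P_{kj}|$. It is at most $1+\sqrt{m-1}$, because $\sum_{k\ne j}P_{kj}^2=P_{jj}(1-P_{jj})\le1/4$.

(b) Fix $0<\theta<\pi/2$ and define the unit vectors

$$a=\sin\theta\,e_1+\cos\theta\,e_2,\qquad f=\cos\theta\,e_1-\sin\theta\,e_2,$$
$$h=\frac{f+e_3+\dots+e_m}{\sqrt{m-1}},\qquad w=\frac{f-h}{\|f-h\|_2}.$$

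Then $w\perp a$ and $(I-2ww^T)f=h$. Take $A=[a/\varepsilon+w,\ a/\varepsilon-w]$. The rows of $X$ are $(\varepsilon a\pm w)^T/2$, and $Q=I-aa^T-ww^T$.

For $k=1,2$, the $k$th row of $Q+ww^T=I-aa^T$ is $f_kf^T$. The $k$th row of $Q-ww^T=(I-aa^T)(I-2ww^T)$ is therefore $f_kh^T$. As $\varepsilon\downarrow0$,

$$\varepsilon\Gamma_{ij}\to\tfrac12\sum_{k\le2}|a_k|\,|Q_{kj}-w_kw_j|=\sin\theta\cos\theta\,|h_j|,$$
$$\varepsilon\Gamma^{\rm up}_{ij}\to\tfrac12\sum_{k\le2}|a_k|\left(|Q_{kj}|+|w_kw_j|\right)\ge\sin\theta\cos\theta\,|f_j|.$$

The limiting ratio is thus at least $|f_1|/\|h\|_\infty=\sqrt{m-1}\,\cos\theta$. Let $\theta\to0$.

(c) For small $\varepsilon>0$ let $A=X^\dagger$, where

$$X=\begin{bmatrix}1+\varepsilon&-1+\varepsilon&3&5\\1-\varepsilon&-1-\varepsilon&3&5\\1&-1&\varepsilon&2+\varepsilon\end{bmatrix}=\underbrace{\begin{bmatrix}1&\varepsilon&0\\1&-\varepsilon&0\\0&0&1\end{bmatrix}}_{L}\ \underbrace{\begin{bmatrix}1&-1&3&5\\1&1&0&0\\1&-1&\varepsilon&2+\varepsilon\end{bmatrix}}_{Y}.$$

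The matrix $Y$ has rank three even at $\varepsilon=0$, and its second row is orthogonal to the other two. Therefore

$$A=Y^\dagger L^{-1}=\frac1{4\varepsilon}(1,1,0,0)^T(1,-1,0)+O(1).$$

Also $Q=\nu\nu^T/4$ with $\nu=(1,-1,1,-1)^T$. All the $D^{kl}$ stay bounded, so $\Gamma=O(1/\varepsilon)$.

For $k,l\in\{1,2\}$ we have $X_{3k}X_{l3}=3\nu_k$ and $G_{3l}Q_{k3}=(3+2\varepsilon)\nu_k$, so $D^{kl}_{33}=2\varepsilon\nu_k$. It follows that $\Gamma_{33}=O(1)$, whereas $\Gamma^{\rm up}_{33}=6/\varepsilon+O(1)$.

All entries of $X$ except $X_{33}=\varepsilon$ stay away from zero. Hence $c_\dagger(A)=O(1/\varepsilon)$, while $c_\dagger^{\rm up}(A)\ge6/\varepsilon^2-O(1/\varepsilon)$. ∎

## 6. Examples and comparisons with previous work

### Previous work

Wedin [14] proved, for matrices of equal rank, that

$$\|\tilde A^\dagger-A^\dagger\|_\alpha\le\mu\,\|A^\dagger\|_2\|\tilde A^\dagger\|_2\|\tilde A-A\|_\alpha.$$

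For rectangular full rank matrices his constants are $\sqrt2$ in the 2-norm, $1$ in the Frobenius norm and $2$ in a general unitarily invariant norm. For rank deficient matrices they are $(1+\sqrt5)/2$, $\sqrt2$ and $3$.

Meng and Zheng [9] lowered the rank deficient Frobenius constant to $1$, and Xu [16] gives further Frobenius refinements. The identity $\omega_F=1$ is therefore not new; see also [3, 4].

A constant valid for all matrices controls only $\sup_A\omega_\alpha(A)$. Theorems 3.1 and 4.1 give the value at each $A$. For example, suppose that $r\ge2$ and $A$ is not a nonsingular square matrix. Then (2) shows that $\kappa_2^\dagger(A)$ strictly exceeds $\|A\|_2\|A^\dagger\|_2$. It also shows that $\omega_2(A)$ equals Wedin's constant exactly when $\sigma_r=\sigma_{r-1}$.

Several earlier studies of rank deficient condition numbers assume $\mathcal R(\Delta A)\subseteq\mathcal R(A)$ and $\mathcal R(\Delta A^T)\subseteq\mathcal R(A^T)$; see the account by Ahmad and Khatun [1]. This amounts to $B=0$ and $C=0$ in (3), and the factor is then $1$. Theorem 4.1 allows all rank-preserving perturbations. Ahmad and Khatun allow them too, but treat mixed and componentwise condition numbers.

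Grcar [6, 7] estimates the spectral condition numbers of least squares solutions and residuals within a factor $\sqrt2$. Those problems have a fixed right-hand side and differ from the one solved here.

We are not aware of an earlier closed formula for $\kappa_2^\dagger$, or of a worst-case analysis such as Theorem 5.1.

### Numerical examples

The table evaluates our formulas for $\omega_\alpha(A)$. The full rank rows assume $m\ne n$.

| Case | Wedin's bound | $t=1$ | $t=1/2$ | $t=1/10$ |
|---|---|---|---|---|
| full rank, 2-norm | 1.4142 | 1.4142 | 1.1180 | 1.0050 |
| full rank, $S_4$ or $S_{4/3}$ | 2 | 1.1892 | 1.0153 | 1.0000 |
| full rank, $S_1$ | 2 | 1.4142 | 1.1180 | 1.0050 |
| rank deficient, 2-norm | 1.6180 | 1.6180 | 1.1238 | 1.0050 |
| rank deficient, $S_1$ | 3 | 1.4142 | 1.1180 | 1.0050 |

**Example 1.** Let

$$A=\begin{bmatrix}1&0\\0&2\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&1\\0&0\\1&0\end{bmatrix}.$$

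The bounds (1) give $2\le\kappa_2^\dagger(A)\le2\sqrt2$, and (2) gives $\kappa_2^\dagger(A)=\sqrt5$. The direction $E$ attains this value, since $\|E\|_2=1$ and

$$(A+\varepsilon E)^\dagger-A^\dagger=\varepsilon\begin{bmatrix}0&-1/2&1\\0&0&0\end{bmatrix}+O(\varepsilon^2).$$

Appending a zero column to $A$ leaves $\|A\|_2\|A^\dagger\|_2$ unchanged. It raises $\kappa_2^\dagger$ from $\sqrt5\approx2.2361$ to $(\sqrt{29}+\sqrt{13})/4\approx2.2477$.
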